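# THE GAIN FROM SIMULTANEOUS LINE AND SUBSPACE SEARCHES IN DETERMINISTIC CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the worst-case number of time steps which a deterministic parallel search method needs to minimize a differentiable, strictly convex, Lipschitz function of $m$ variables, when no bound on the curvature is given. In one step each of $p$ processors minimizes exactly over a line, or over an affine subspace of dimension at most $m/2$, and the directions searched span at most $k$ dimensions. If $k\le p$, $p$ is polynomial in $m$, and the normalized error satisfies $2^{-m}\le\varepsilon\le1/m$, the number of steps is $(m^2/k)\log(1/\varepsilon)$ up to powers of $\log m$. The gain in speed is therefore governed by the number of independent directions. In particular, searches in a common direction, by which Chazan and Miranker gain a factor $m$ for quadratics, gain at most a power of $\log m$ over the best sequential line search method.

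**1. Introduction.** In this paper we ask how much time is saved when the searches of a nongradient minimization method are carried out simultaneously.

The methods of Powell [2] and Zangwill [3] minimize a quadratic in $m$ variables by about $m^2$ successive line searches. Chazan and Miranker [1] arranged these searches in groups of $m$, the lines of a group having a common direction. With one processor for each line, about $m$ time steps remain. They also studied their algorithm for strictly convex functions, and they left open the question of the gain in speed when the function is not quadratic.

We answer the worst-case form of this question for all deterministic methods of their kind. Call a time step a *round*. In each round a *$(p,k)$-method* minimizes $f$ exactly over each of $p$ affine subspaces. These have dimension at most $m/2$, and their directions together span at most $k$ dimensions. The methods of [2] and [3] are $(1,1)$-methods, and that of [1] is an $(m,1)$-method.

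Let $T(p,k)$ be the least number of rounds in which a deterministic $(p,k)$-method can guarantee the error $\varepsilon$ for every differentiable, strictly convex, 1-Lipschitz function whose minimum lies in the unit ball. Put
$$\Lambda=\log\bigl(mp\log(1/\varepsilon)\bigr).$$
Throughout, $c$ and $C$ denote positive absolute constants. We prove that if $\varepsilon\le c$ and $\Lambda\le cm$, then
$$T(p,k)\ \ge\ c\,\frac{m}{k+\log 2p}\cdot\frac m\Lambda\,\log\Bigl(1+\frac{\Lambda}{m\varepsilon^2}\Bigr).\tag{1.1}$$
The functions which force this are infinitely differentiable, have positive definite Hessians and tend to infinity, so they satisfy the hypotheses of [1]. Conversely, for $k\le p$, line searches alone give
$$T(p,k)\ \le\ C\,\frac{m\log m}{k}\,\min\bigl(\varepsilon^{-2},\ m\log(1/\varepsilon)\bigr).\tag{1.2}$$
When both bounds apply and $\varepsilon\le1/m$, the gain in speed therefore satisfies
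$$\frac{c\,k}{\Lambda\log m}\ \le\ \frac{T(1,1)}{T(p,k)}\ \le\ C\,(k+\log2p)\,\Lambda\log m .$$

Suppose that $p$ is polynomial in $m$ and $2^{-m}\le\varepsilon\le1/m$. Up to powers of $\log m$, these bounds have three consequences.

(i) Searches in a common direction need $m^2\log(1/\varepsilon)$ rounds. One processor can do as well.

(ii) Line searches in unrestricted directions need $(m+m^2/p)\log(1/\varepsilon)$ rounds, and this number suffices. The gain is linear up to $m$ processors and then stops.

(iii) Exact minimization over $p$ parallel subspaces of dimension $k\le m/2$ in every round is no faster than $k$ suitably chosen line searches in every round.

We now recall the closest earlier work. Protasov [5] minimizes a convex function with $O(m^2\log m\log(1/\varepsilon))$ successive function values. Kerger [6] proved that $cm^2/\log m$ values are needed at an accuracy of order $m^{-1/2}$, and Zhang, Zhang, Qi and Lin [7] extended this to randomized methods. These lower bounds count evaluations. They do not cover exact searches, which cannot be reproduced by finitely many evaluations, and they give no bound on the number of rounds once $p\ge m^2$.

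For polynomially many simultaneous gradient evaluations, Nemirovski [8] proved a lower bound of about $m^{1/3}\log(1/\varepsilon)$ rounds on the cube and conjectured one nearly linear in $m$; see also [9]. Bubeck, Jiang, Lee, Li and Sidford [10] obtained about $m^{1/2}$ rounds on the ball, for randomized methods as well. Our proof of (1.1) permits evaluations at points and derivatives in the $k$ directions searched, so it includes the deterministic evaluation models on the ball. Its main task is to deal with exact minimization over many subspaces and to obtain the dependence on $k$.

Several ingredients are borrowed. Building the function while the method runs goes back to Nemirovski and Yudin [4], and random directions are used against parallel methods in [8]. Kerger [6] keeps gradients undecided by means of upper quantiles and large sections. The partition used in Lemma 4.2 is that of Aurenhammer, Hoffmann and Aronov [11]. The algorithm behind (1.2) combines classical methods [4] with the recovery of a gradient direction from signs, as in [12]. The new part of the paper is the lower bound.

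Section 2 defines the methods and proves (1.2). Section 3 outlines the proof of (1.1), and §§ 4, 5 and 6 carry it out.

*Remark on the hypotheses.* The bound (1.1) concerns the worst case, and it does not describe the final rate of convergence for a fixed function. Determinism and the absence of a known curvature bound are both needed. Without either one, simultaneous difference quotients supply an approximate gradient; for the randomized case see [13]. Some limit on $p$ is also needed, since a sufficiently fine grid solves the problem in one round.

**2. Description of the methods and an algorithm with gain $k$.** Let $B$ be the closed unit ball of $R^m$. Let $\mathcal F$ be the class of differentiable strictly convex functions on $R^m$ which satisfy $|\nabla f|\le1$ and attain their minimum at a point $x^*\in B$. Such a function tends to infinity, and so it has a unique minimizer on every *flat*, that is, on every affine subspace. Points count as flats.

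Let $p\ge1$ and $1\le k\le m$. In one round a $(p,k)$-method names a linear subspace $W$ with $\dim W\le k$ and at most $p$ flats $Q_j$. Each $Q_j$ has dimension at most $m/2$ and lies in a translate of $W$. The method receives the minimizer $x_j$ of $f$ on $Q_j$ and the value $f(x_j)$. After its last round it names a point $\hat x$. Each choice may be an arbitrary function of $m,p,k,\varepsilon$ and the earlier answers. The number $T(p,k)$ is the least number of rounds for which some method guarantees $f(\hat x)-f(x^*)\le\varepsilon$ on $\mathcal F$.

For a strictly convex quadratic, one direction in each round is enough to use $m$ processors fully. The minimizers on $m$ lines in general position parallel to the $i$th axis determine the hyperplane $\partial f/\partial x_i=0$, and $m$ such hyperplanes determine $x^*$. For general functions we use instead lines through a common point.

LEMMA 2.1. *Let $m\ge2$, $f\in\mathcal F$, $x\in R^m$ and $\theta=1/(10m^2)$, and fix any system of affine coordinates. In $O((m/k)\log m)$ rounds of $k$ line searches, one can either establish that $\nabla f(x)=0$ or find a unit vector within $\theta$ of $\nabla f(x)/|\nabla f(x)|$. Gradients and lengths refer to the given coordinates.*

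*Proof.* A search on the line $x+td$ reveals the sign of $\nabla f(x)\cdot d$, which is opposite to that of the minimizing $t$. A stage of at most $m$ such searches takes $\lceil m/k\rceil$ rounds.

One stage gives the signs of the partial derivatives $c_i$. Suppose that they are not all zero, and reverse axes so that all $c_i\ge0$. The direction $e_i-e_j$ compares $c_i$ with $c_j$, so $\lceil\log_2m\rceil$ stages find the largest, say $c_1$. The direction $e_i-\rho e_1$ compares $c_i/c_1$ with $\rho$. Thus $O(\log m)$ stages of bisection give all these ratios within $\theta/(2m)$. Normalize the resulting vector. ∎

THEOREM 2.1. *The bound* (1.2) *holds for $m\ge2$, $0<\varepsilon\le1/2$ and $1\le k\le\min(p,m)$.*

*Proof.* We apply Lemma 2.1 at a sequence of points $x$, evaluate $f$ at each, and return the best. We may assume that none of the gradients vanishes. Denote the unit vector found at $x$ by $d$.

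Begin with $K=B$, and let $x$ be the centroid of the convex body $K$. There are affine coordinates in which $K$ contains the ball of radius 1 about $x$ and lies in the ball of radius $m$ about $x$ [14]. Find $d$ in these coordinates, and discard the points $y\in K$ with $d\cdot(y-x)>m\theta$. They satisfy $\nabla f(x)\cdot(y-x)>0$, and hence $f(y)>f(x)$.

By Grünbaum's theorem [15], the part of $K$ where $d\cdot(y-x)>0$ has at least $1/e$ of its volume. The homothety with center $x+d$ and ratio $1-m\theta$ maps this part into the discarded set. So at least $0.9/e$ of the volume is discarded. After $O(m\log(1/\varepsilon))$ repetitions, some point $y$ of $x^*+(\varepsilon/2)(B-x^*)$ has been discarded. At that step $f(x)<f(y)\le f(x^*)+\varepsilon$.

The term $\varepsilon^{-2}$ matters only if $\varepsilon\ge1/m$. In that case use the original coordinates, start at $0$, and repeatedly replace $x$ by $x-\varepsilon d/2$. As long as $|x-x^*|\le1$ and $f(x)>f(x^*)+\varepsilon$, we have $d\cdot(x-x^*)\ge\varepsilon-\theta\ge\varepsilon/2$. Each step then lowers $|x-x^*|^2$ by at least $\varepsilon^2/4$, so there are at most $4/\varepsilon^2$ such steps. ∎

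**3. Outline of the proof of the lower bound.** We build $f$ while the method runs. It is a smoothed maximum of convex functions, called *pieces*. The rounds are divided into $N$ *phases* of $r+1$ rounds each. Here $r+1$ accounts for the factor $m/(k+\log2p)$ in (1.1), and $N$ for the rest.

In the last round of phase $t$ we draw a random vector $v_t$. All pieces of that phase are to decrease in the direction $-v_t$. Three facts have to be established.

(a) A piece can be declared on all the flats named during $r$ rounds without knowledge of $v_t$. It can afterwards be completed to a smooth convex function which decreases in the direction $-v_t$.

(b) If each phase contributes only a moderate number of suitable affine functions, a walk with steps in the directions $-v_1,\dots,-v_N$ ends at a point where all of them are negative.

(c) New pieces can be added in every round which keep all earlier answers valid and keep $f$ high at the new points returned.

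We prove (a) in § 4, (b) in § 5 and (c) in § 6. The pieces furnished by (a) are made of exponentially many affine functions, which is too many for (b). At the end of each phase we therefore retain only the tangent planes at the points returned to the method.

We use three standard tools. "Smooth" means infinitely differentiable.

*Gaussian measure.* Let $\zeta$ be a normal vector in $R^m$ with mean zero and covariance $I/(4m)$, and let $\gamma$ be its distribution. Markov's inequality gives $\gamma(B)\ge3/4$. If $\psi$ is 1-Lipschitz, then $\psi(\zeta)$ has variance at most $1/(4m)$, and for either sign and $s\ge0$,
$$\Pr\{\pm(\psi(\zeta)-E\psi(\zeta))\ge s\}\le e^{-2ms^2};\tag{3.1}$$
see [16]. Let $S$ be a linear subspace, let $b\in S$, and let $P$ be the orthogonal projection onto $S^\perp$. The *weight* of a Borel set $A\subset b+S^\perp$ is $\Pr\{b+P\zeta\in A\}$.

*The net theorem* [17], [18]. Let a Borel probability measure be concentrated on a Borel set $Y\subset R^{m+1}$, and let $0<w<1$. Then some subset of $Y$ with at most $Cm/w^2$ points meets every open half-space of measure greater than $w$.

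*The smoothed maximum.* Let $\omega_i$ be independent variables with a smooth even density supported in $[-1,1]$. For $\eta>0$ put
$$\operatorname{smax}_\eta(\tau_0,\dots,\tau_J)=E\max_i(\tau_i+\eta\omega_i).$$
This function is smooth and convex, and its gradient is a probability vector. It lies between $\max\tau_i$ and $\max\tau_i+\eta$. It equals $\tau_i$ whenever $\tau_i$ exceeds all the other arguments by at least $2\eta$.

We now fix the parameters:
$$\kappa=10^{-4},\qquad w=e^{-\kappa m/10},\qquad r=\Bigl\lfloor\frac{\kappa m}{10\,(k+\log(2p+2))}\Bigr\rfloor,\qquad\delta=256\,\varepsilon,$$
$$M=\min\Bigl(\frac m{8192\Lambda},\frac1{e\delta^2}\Bigr),\qquad N=\Bigl\lceil\frac M2\log\frac1{M\delta^2}\Bigr\rceil,\qquad n=pN(r+1).$$
We assume that $\varepsilon\le c$ and $\Lambda\le cm$ with $c$ sufficiently small. Then $m$ is as large as we please, $M\ge2$, and
$$N\le m\log(1/\varepsilon)\le e^\Lambda,\qquad nN\le e^{3\Lambda},\qquad(2p+2)^r\le1/w,\qquad rk\le m/20.\tag{3.2}$$

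Finally, let $v$ be obtained from $\zeta$ by rounding each coordinate toward zero to the set $\{j/m:\ j\text{ an integer},\ |j|\le m\}$. The coordinates of $v$ are independent and symmetric, and they are no larger in modulus than those of $\zeta$. Hence
$$E|v|^2\le\tfrac14,\qquad Ee^{a\cdot v}\le e^{|a|^2/(8m)}\quad(a\in R^m).\tag{3.3}$$
Also $|v-\zeta|\le m^{-1/2}$ whenever $|\zeta|\le1$. The vectors $v_1,\dots,v_N$ will be independent copies of $v$. They take finitely many values, so no measurability is required of the method or of our choices.

**4. Proof that the direction of descent may be left undecided.** We begin with a single affine function.

LEMMA 4.1. *Let $\dim S\le3m/5$ and $b\in S$. Let $A\subset B\cap(b+S^\perp)$ be compact, with weight at least $e^{-\kappa m}$. Then, with probability at least $1-e^{-\kappa m}$, some $a\in A$ satisfies $a\cdot v\ge1/16$.*

*Proof.* The distance $D$ from $b+P\zeta$ to $A$ is a 1-Lipschitz function of $\zeta$. It vanishes with probability at least $e^{-\kappa m}$, so (3.1) gives $ED\le(\kappa/2)^{1/2}\le0.01$. Since $E|P\zeta|^2\ge0.1$, the variance bound gives $E|P\zeta|\ge0.31$. Also $|b|\le1$.

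By (3.1) with $s=0.01$, the four inequalities
$$D\le0.02,\qquad|P\zeta|\ge0.3,\qquad b\cdot\zeta\ge-0.01,\qquad|\zeta|\le1$$
hold except with probability $4e^{-2\kappa m}\le e^{-\kappa m}$. Let $a$ be a point of $A$ nearest to $b+P\zeta$. Since $a-b-P\zeta\in S^\perp$,
$$a\cdot\zeta\ \ge\ b\cdot\zeta+|P\zeta|^2-D|P\zeta|\ \ge\ 0.074 .$$
Hence $a\cdot v\ge0.074-m^{-1/2}\ge1/16$. ∎

Consider now the following game. At each move an opponent names a subspace $W$ of dimension at most $k$ and at most $p$ of its translates. We must reply by declaring a smooth convex function on each translate.

LEMMA 4.2. *Let $\rho\ge0$ be an integer, let $\dim S+\rho k\le3m/5$, and let $b\in S$. Let $A\subset B\cap(b+S^\perp)$ be compact, with weight at least $(2p+2)^\rho e^{-\kappa m}$. There is a strategy for $\rho$ moves which makes no use of $v$ and has the following property.*

*After any play, for all $v$ outside a set of probability at most $(p+1)^\rho e^{-\kappa m}$, there is a smooth convex function $g$ on $R^m$ which agrees with all the declarations and satisfies*
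$$g(x)=b\cdot x\quad(x\in S),\qquad\nabla g(x)\in\operatorname{conv}\{a\in A:\ a\cdot v\ge1/16\}\quad(x\in R^m).\tag{4.1}$$

We call $g$ a *completion*. Since $g(0)=0$, (4.1) implies
$$g(x)\le\max_{a\in A}a\cdot x\qquad(x\in R^m).\tag{4.2}$$

*Proof.* For $\rho=0$ take $g(x)=a\cdot x$, with $a$ from Lemma 4.1. Let $\rho\ge1$, and assume the lemma for $\rho-1$.

Let $W$ be the subspace of the first move, and put $S'=S+W$. By Fubini's theorem there is a $b'\in S'$, whose projection on $S$ is $b$, such that the section $A'=A\cap(b'+S'^\perp)$ has weight at least that of $A$. Let $\nu$ denote the weight in $b'+S'^\perp$, restricted to $A'$.

Each translate named lies in a translate of $S'$. List these translates of $S'$, together with $S'$ itself, as $\xi_j+S'$ for $j=0,\dots,J$. Here $J\le p$, the points $\xi_j\in S'^\perp$ are distinct, and $\xi_0=0$. Consider the convex function
$$\Psi(y_0,\dots,y_J)=\int\max_j\,(a\cdot\xi_j-y_j)\,d\nu(a)+\frac{\nu(A')}{J+1}\sum_jy_j .$$
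It is unchanged when a constant is added to all the $y_j$. On the set $\min_jy_j=0$ it tends to infinity with $|y|$. So it has a minimizer, which we normalize by $y_0=0$.

Ties in the maximum have $\nu$-measure zero, because $\xi_i-\xi_j$ is a nonzero vector of $S'^\perp$ for $i\ne j$. Thus $\Psi$ is differentiable. The vanishing of its partial derivatives says that each set
$$\{a\in A':\ a\cdot\xi_j-y_j>a\cdot\xi_i-y_i\ \text{ for all }i\ne j\}$$
has weight $\nu(A')/(J+1)$. Choose in the $j$th set a compact subset $A_j$ of at least half that weight. By compactness there is an $\eta>0$ such that
$$y_j+a\cdot(\xi_i-\xi_j)\le y_i-2\eta\qquad(a\in A_j,\ i\ne j).\tag{4.3}$$

We answer the first move by declaring the value $y_i+b'\cdot s$ at $\xi_i+s$, for $s\in S'$.

Each $A_j$ satisfies the hypotheses of the lemma with $\rho-1$, $S'$ and $b'$. For the remaining moves we run the $J+1$ resulting strategies side by side, giving the $j$th one the opponent's flats translated by $-\xi_j$. If it declares $g_j$, we declare
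$$g(x)=\operatorname{smax}_\eta\bigl(y_0+g_0(x-\xi_0),\dots,y_J+g_J(x-\xi_J)\bigr).\tag{4.4}$$

At the end all the $g_j$ have completions, except for $v$ in a set of probability at most $(p+1)^\rho e^{-\kappa m}$. Then (4.4) defines a smooth convex function on $R^m$. It agrees with the declarations after the first, and its gradient is as required in (4.1).

It remains to evaluate (4.4) at $x=\xi_i+s$ with $s\in S'$. The $i$th argument equals $y_i+b'\cdot s$. For $j\ne i$, (4.2) and (4.3) give
$$y_j+g_j(\xi_i-\xi_j+s)\ \le\ y_j+\max_{a\in A_j}a\cdot(\xi_i-\xi_j)+b'\cdot s\ \le\ y_i+b'\cdot s-2\eta .$$
So $g(\xi_i+s)=y_i+b'\cdot s$, as declared at the first move. Taking $i=0$ and $s\in S$ gives $g(s)=b\cdot s$. ∎

**5. Proof that a low point remains.** Define
$$s_t=M^{-1/2}(1-1/M)^{(t-1)/2},\qquad h_t=s_t/64,\qquad z_1=0,\qquad z_{t+1}=z_t-s_tv_t,$$
$$u_t(a)=\max_{1\le i\le t}\,(a\cdot z_i-h_i).$$
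Then $\sum_{i\ge t}s_i^2=Ms_t^2$, and in particular $\sum_{i\ge1}s_i^2=1$. Since $1-1/M\ge e^{-2/M}$, the choice of $N$ gives $s_N\ge\delta$. Thus
$$h_N\ge4\varepsilon.\tag{5.1}$$
Call an affine function $\ell$ *$t$-good* if
$$|\nabla\ell|\le1,\qquad\nabla\ell\cdot v_t\ge1/16,\qquad\ell(z_t)\le h_t .$$
A convex combination of $t$-good functions is $t$-good.

LEMMA 5.1. *For each $t\le N$, let $L_t$ be a set of at most $n$ functions which are $t$-good, the set depending only on $v_1,\dots,v_t$. With probability at least $1/2$, all of the following hold:*

(a) $|z_{N+1}|\le1$;

(b) $\ell(z_{N+1})\le-2h_N$ *for every* $\ell\in L_1\cup\dots\cup L_N$;

(c) $\gamma\{a\in B:\ u_N(a)>a\cdot z_N\}\le1/8$.

*Proof.* By (3.3), $E|z_{N+1}|^2\le1/4$. So (a) fails with probability at most $1/4$.

Let $a\in B$ be fixed, and let $t\le i\le j\le N+1$. By (3.3) and the exponential form of Markov's inequality, for either sign,
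$$\Pr\{\pm a\cdot(z_j-z_i)>h_t\}\ \le\ \exp\Bigl(-\frac{2mh_t^2}{Ms_t^2}\Bigr)=\exp\Bigl(-\frac m{2048M}\Bigr)\ \le\ e^{-4\Lambda}.\tag{5.2}$$

A function $\ell\in L_t$ satisfies $\ell(z_{t+1})\le h_t-s_t/16=-3h_t$. Condition on $v_1,\dots,v_t$, and apply (5.2) to $\nabla\ell\cdot(z_{N+1}-z_{t+1})$. This gives $\ell(z_{N+1})\le-2h_t\le-2h_N$, except with probability $e^{-4\Lambda}$. By (3.2), (b) fails with probability at most $e^{-\Lambda}$.

If $u_N(a)>a\cdot z_N$, then $a\cdot(z_i-z_N)>h_i$ for some $i\le N$. By (5.2), the expected measure of the set in (c) is at most $Ne^{-4\Lambda}\le e^{-3\Lambda}$. So (c) fails with probability at most $8e^{-3\Lambda}$. The three probabilities add up to less than $1/2$. ∎

**6. Proof of the lower bound.** Suppose that a $(p,k)$-method achieves the error $\varepsilon$ on $\mathcal F$ in fewer than $N(r+1)$ rounds. We allow it to receive, in addition, the projection of each $\nabla f(x_j)$ on the subspace $W$ of the round.

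Applying it to $f(2x)/4$, we obtain a method with error $4\varepsilon$ for differentiable strictly convex 2-Lipschitz functions whose minimizer lies in $2B$. Add idle rounds, and a last round whose only flat is the output $\hat x$, so that there are exactly $N$ phases of $r+1$ rounds. At most $n$ flats are named in all.

Put
$$q(x)=(1+|x|^2)^{1/2},\qquad F_0=q-2,\qquad\sigma_t=2^{-t}h_N/5 .$$
The function $q$ is 1-Lipschitz and has a positive definite Hessian.

Phase $t$ starts from a smooth convex function $F_{t-1}\ge F_0$, which is known everywhere. During the phase we give the answers belonging to
$$F+2\sigma_tq,\qquad F=\Phi(F_{t-1},\varphi_1,\varphi_2,\dots).$$
The $\varphi_\alpha$ are the pieces introduced so far in the phase. The function $\Phi$ is smooth and convex, and its gradient is a probability vector. At the start of the phase there are no pieces and $\Phi$ is the identity.

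Let $X$ be the set of all points returned so far, including those of earlier phases. During phase $t$ write
$$\ell_a(x)=a\cdot x-u_t(a).$$
We maintain a decreasing Borel set $R\subset B$, initially equal to $B$, such that
$$\gamma(B\setminus R)\le1/8,\qquad\ell_a(x)<F(x)\quad(a\in R,\ x\in X).\tag{6.1}$$
The functions $\ell_a$ decrease when $t$ increases, so this change does not disturb (6.1). Each round consists of the following three steps.

*Step 1. The new pieces.* Partition $R$ into Borel sets $R_i$, $i\le t$, such that $u_t(a)=a\cdot z_i-h_i$ on $R_i$. Let $Q$ be a flat of the round, and let $S_i$ be the linear span of $Q-z_i$. Then $\dim S_i\le m/2+1$.

Call $a\in R_i$ *rich* if $R_i\cap(a+S_i^\perp)$ has weight greater than $w$. By Fubini's theorem, the points of $R$ which are not rich have measure at most $Nw$. Since $\gamma(R)\ge5/8$, the rich points have positive measure.

Apply the net theorem to the normalized restriction of $\gamma$ to the rich points, carried into $R^{m+1}$ by the map $a\mapsto(a,u_t(a))$. Under this map each condition $\ell_a(x)>y$ defines an open half-space. We obtain a nonempty set $E_Q$ of at most $Cm/w^2$ rich points such that
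$$\gamma\Bigl\{a\in R:\ \ell_a(x)>\max_{e\in E_Q}\ell_e(x)\Bigr\}\le(N+1)w\qquad\text{for every }x.\tag{6.2}$$

For each $e\in E_Q$, say with $e\in R_i$, choose a compact set $A\subset R_i\cap(e+S_i^\perp)$ of weight at least $w$. Introduce the piece
$$\varphi(x)=h_i+g(x-z_i),$$
where $g$ is to be declared by the strategy of Lemma 4.2 for $A$ and $S_i$.

This strategy makes one move in each of the first $r$ rounds of the phase which has not yet been answered. In such a round it is given the flats $Q_j+W-z_i$. A piece introduced in round $r+1$ makes no moves. By (3.2), the hypotheses of Lemma 4.2 are met, and the exceptional probability is at most $w^9$. In particular, completions exist.

By (4.1) and (4.2), every completion of the piece satisfies
$$\varphi=\ell_e\ \text{ on }Q,\qquad\varphi\le\max_{a\in A}\ell_a\ \text{ on }R^m,\tag{6.3}$$
and hence so do its declared values. Since $\ell_a(z_t)\le h_t$ for all $a$, it follows from (4.1) and (6.3) that *every tangent plane of a piece completed for $v=v_t$ is $t$-good*.

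We carry out this step for every flat $Q$ of the round.

*Step 2. The new function.* Replace $F$ by
$$\operatorname{smax}_\eta\bigl(F,\ (\varphi+\eta)_{\varphi\text{ new}}\bigr),$$
and change $\Phi$ accordingly. Here $0<\eta\le\sigma_t/(2r+2)$ is chosen so that
$$\max_{a\in A}\ell_a(x)<F(x)-3\eta$$
for every $x\in X$ and every set $A$ of Step 1. This is possible by (6.1) and compactness. The choice involves only the known numbers $F(x)$, $x\in X$.

By (6.3), however the pieces are completed, $F$ is unchanged near each point of $X$. Elsewhere it can only increase. The number $\Phi(0)$ is nonnegative and grows by at most $2\eta$, so $\Phi(0)\le\sigma_t$ throughout the phase.

*Step 3. The answers.* In each of the first $r$ rounds of the phase, all the pieces now make their declarations. These determine $F$ on the flats $Q_j+W$.

In round $r+1$ we instead draw $v_t$ and complete all the pieces of the phase. This determines $F$ everywhere. If some piece has no completion, we abandon the construction.

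In either case $F+2\sigma_tq$ is known on each $Q_j+W$. There it is smooth and strictly convex, and it is at least $F_0$. We return its minimizer $x_j$ on $Q_j$, its value at $x_j$, and the projection on $W$ of its gradient at $x_j$.

Add the points $x_j$ to $X$, and remove from $R$ those $a$ for which $\ell_a(x_j)\ge F(x_j)$ for some $j$. By (6.3) and Step 2,
$$F(x_j)\ge\max_{e\in E_{Q_j}}\ell_e(x_j)+\eta .$$
So (6.2) shows that each flat removes measure at most $(N+1)w$. The total removed in all phases is at most $n(N+1)w\le2e^{3\Lambda}w\le1/8$. Thus (6.1) is preserved.

*The end of a phase.* The function $H=F+\sigma_tq$ is now known everywhere, and it is strictly convex. For $x\in X$ let $T_x$ be its tangent plane at $x$. At the point $x$, $T_x$ is strictly greater than $F_0$ and than every other $T_{x'}$. Put
$$F_t=\operatorname{smax}_\eta\bigl(F_0,\ (T_x)_{x\in X}\bigr),$$
with $0<\eta\le\sigma_t$ so small that $F_t=T_x$ near each $x\in X$.

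The function $F_t+\sigma_tq=F_t+2\sigma_{t+1}q$ then has the same values and gradients on $X$ as $F+2\sigma_tq$. Also $F_t\ge F$ on $X$, so (6.1) holds at the start of the next phase. By induction, $F_t$ has Lipschitz constant at most $1+\sigma_1+\dots+\sigma_t$.

We next bound $F_t$ from above. Fix $x\in X$, let $\tau=(F_{t-1}(x),\varphi_1(x),\dots)$, and write $\nabla\Phi(\tau)=(\theta_0,\theta_1,\dots)$. Convexity gives
$$\Phi(\tau)\le\Phi(0)+\nabla\Phi(\tau)\cdot\tau .$$
By the chain rule, the tangent plane of $F$ at $x$ is therefore at most
$$\sigma_t+\theta_0F_{t-1}+\sum_{\alpha\ge1}\theta_\alpha\,(\text{tangent plane of }\varphi_\alpha\text{ at }x).$$
The last sum is $1-\theta_0$ times a $t$-good function, or is absent if $\theta_0=1$. Let $L_t$ be the set of $t$-good functions obtained in this way, at most one for each $x\in X$. Since $q\ge1$ and $q$ lies above its tangent planes,
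$$F_t\le\max\Bigl(F_{t-1},\ \max_{\ell\in L_t}\ell\Bigr)+3\sigma_tq .\tag{6.4}$$
The set $L_t$ has at most $n$ members and depends only on $v_1,\dots,v_t$. If the construction has been abandoned, let $L_t$ be empty.

*Choice of the random vectors.* The sets $A$ of phase $t$ and all their plays are determined by $v_1,\dots,v_{t-1}$. Each flat gives rise to at most $Cm/w^2$ pieces, and each piece fails with conditional probability at most $w^9$. So the construction is abandoned with probability at most $Cmnw^7\le1/8$.

Hence there are $v_1,\dots,v_N$ for which the construction is finished and the three conclusions of Lemma 5.1 hold. Fix them, and put
$$f=F_N+\sigma_Nq .$$
This function is smooth and 2-Lipschitz, and its Hessian is positive definite. The value and gradient at each returned point have been preserved at every later step. In particular, each $x_j$ is still stationary on its flat $Q_j$, and so it is the unique minimizer of $f$ there. The method, applied to $f$, therefore receives exactly the answers we gave.

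*The error.* Adding up (6.4), we obtain
$$f\le\max\Bigl(F_0,\ \max_t\max_{\ell\in L_t}\ell\Bigr)+\tfrac35h_Nq .$$
At $z=z_{N+1}$ we have $q(z)\le\sqrt2$ and $F_0(z)<-1/2<-2h_N$. Lemma 5.1(b) gives
$$f(z)\le-2h_N+\tfrac35\sqrt2\,h_N<-h_N .$$
Since $f\ge F_0>0$ outside $2B$, the minimizer of $f$ lies in $2B$.

On the other hand, the set $\{a\in B:\ a\cdot(\hat x-z_N)\ge0\}$ has measure at least $3/8$, by symmetry. By (6.1) and Lemma 5.1(c), it contains a point $a\in R$ with $u_N(a)\le a\cdot z_N$. Since $\hat x\in X$,
$$f(\hat x)>a\cdot\hat x-u_N(a)\ge a\cdot(\hat x-z_N)\ge0 .$$
By (5.1) the error exceeds $4\varepsilon$, which is a contradiction. So at least $N(r+1)$ rounds are needed.

It remains to estimate this number. Clearly $r+1\ge cm/(k+\log2p)$. Put $y=\Lambda/(m\varepsilon^2)$. If $M=m/(8192\Lambda)$, then $1/(M\delta^2)=y/8\ge e$, and so $N\ge(M/8)\log(1+y)$. Otherwise $N\ge M/2\ge c\varepsilon^{-2}$, and $\varepsilon^{-2}\ge(m/\Lambda)\log(1+y)$. In both cases $N\ge c(m/\Lambda)\log(1+y)$.

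We have now proved the main theorem.

THEOREM 6.1. *There is an absolute constant $c>0$ with the following property. Let $p\ge1$, $1\le k\le m$, $0<\varepsilon\le c$ and $\Lambda=\log(mp\log(1/\varepsilon))\le cm$. For every deterministic $(p,k)$-method which uses fewer than*
$$c\,\frac m{k+\log2p}\cdot\frac m\Lambda\,\log\Bigl(1+\frac\Lambda{m\varepsilon^2}\Bigr)$$
*rounds, there is an infinitely differentiable $f\in\mathcal F$, with everywhere positive definite Hessian, such that $f(\hat x)-\min f>\varepsilon$. This remains true if the method also receives, at every point returned, the derivatives of $f$ in all directions of the subspace $W$ of that round.*
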